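\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\w}{_{\mathcal W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uniform convergence bounds for the vector equation $Ax-\|x\|_1x=b$, including the critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $Ax-\|x\|_1x=b$, where $A$ is an invertible $M$-matrix, finite or acting boundedly on $\ell^1$, and $b$ is a nonzero nonnegative vector. For finite Toeplitz $A$ and sufficiently small $b$, Wang, Kim and Meng proved that a structure-preserving doubling algorithm (SDA) converges with rate at least $1/2$. We remove these three restrictions. The pivots of SDA are all positive exactly when a nonnegative solution exists, and the relative error after $k$ steps is then at most $2^{-k}$, with a constant that cannot be lowered. We also show that an iteration based on cubic Taylor polynomials converges quadratically for every solvable finite problem, critical or not. Under the smallness condition of Wang, Kim and Meng, with equality allowed, its relative error after $k\ge1$ steps is at most $3^{-2^{k-1}}$. Its worst-case number of evaluations is optimal up to a constant factor among deterministic methods that see the data only through values of the associated scalar function and its derivatives. All results refer to exact arithmetic.
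\end{abstract}

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{eq:main}
Ax-\|x\|_1x=b,
\end{equation}
in which $A$ is an invertible $M$-matrix of order $n\le\infty$ and $b\ge0$ is nonzero. It determines the rank-one part of the square root of certain semi-infinite quasi-Toeplitz $M$-matrices \cite{WKM}. Quasi-Toeplitz matrices with such a rank-one part arise from random walks in the quarter plane \cite{BMMR}.

Wang, Kim and Meng \cite{WKM} considered finite Toeplitz matrices $A=(2\gamma-\|a\|\w)I-T_n(a)$, where $T_n(a)=(a_{j-i})\ge0$ and $\|a\|\w=\sum_i|a_i|<\gamma$. They set $\beta=\gamma-\|a\|\w$ and required $\|b\|_1\le\beta^2$. Their data therefore satisfy
\begin{equation}\label{eq:small}
\|A^{-1}\|_1\le\frac1{2\beta}\quad\text{and}\quad \|b\|_1\le\beta^2\quad\text{for some }\beta>0 .
\end{equation}
They proved that exactly one solution $x_*$ has $\|x_*\|_1\le\beta$ \cite[Theorems 2.3 and 2.5]{WKM}. For $\|b\|_1<\beta^2$ they proved that a structure-preserving doubling algorithm (SDA) is well defined and has relative error at most $1/(2^k+1)$ at step $k$ \cite[Theorem 3.8 and its proof]{WKM}. They left the analysis of the critical case open, and observed in an example that both SDA and Newton's iteration are only linearly convergent there.

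For finite $n$, more follows from the theory of $M$-matrix algebraic Riccati equations, because a nonnegative solution of \eqref{eq:main} satisfies $x\one^Tx-Ax+b=0$. That theory gives minimal nonnegative solutions \cite{Guo01,Guo13,Pol}. It also shows that doubling algorithms are asymptotically quadratic away from the critical case, and linear with rate $1/2$ in it \cite{GLX,GIM,CCG}; see \cite{BIM,LLX} for general accounts. The constants in these statements depend on the data, and the quadratic estimates degenerate at criticality. The shift technique \cite{GIM} restores quadratic convergence when the critical eigenvector is available, but for \eqref{eq:main} that eigenvector is $(1,x_*^T)^T$, the unknown itself. The subspace shift \cite{IP} treats nearly critical problems under a separation hypothesis on the spectrum.

We prove bounds that hold at every step and do not deteriorate with the dimension or near criticality. Below, $x_*$ denotes the minimal nonnegative solution.
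\begin{itemize}
\item[i)] For any invertible $M$-matrix, finite or bounded on $\ell^1$, SDA has positive pivots at all steps if and only if \eqref{eq:main} has a nonnegative solution. In that case its iterates satisfy
\[
\|x_*-u_k\|_1\le 2^{-k}\|x_*\|_1 .
\]
The bound improves to a doubly exponential one when a certain ratio $\theta$ is less than $1$. Under \eqref{eq:small} we find the exact worst-case error (Theorem \ref{thm:sda}).
\item[ii)] Whenever $x_*$ exists, a parameter-free iteration for $\mu_*=\|x_*\|_1$ has relative errors satisfying
\[
\eps_{k+1}\le\min\{\eps_k/3,\ \kappa\,\eps_k^2\},\qquad \kappa=\mu_*\|(A-\mu_*I)^{-1}\|_1
\]
(Theorem \ref{thm:cubic}; see \eqref{eq:kappa} for the case $\kappa=\infty$). For finite $n$ one may always take $\kappa<\infty$, and \eqref{eq:small} implies $\kappa\le1$. Thus for every problem in \cite{WKM}, including the critical ones, six steps give relative error below $10^{-15}$. SDA needs fifty steps in the worst case.
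\item[iii)] Consider deterministic methods that only evaluate $\one^T(A-zI)^{-1}b$ and its derivatives at real points. On solvable finite problems with $\kappa\le K$, where $K\ge1$, the least worst-case number of evaluations needed for a small relative error $\eps$ has order
\[
\log\min\{K,1/\eps\}+\log\log(1/\eps).
\]
The iteration in ii) attains this order (Theorem \ref{thm:opt}).
\end{itemize}

Several ingredients are borrowed. The reduction to a scalar equation and the form of SDA come from \cite{WKM}. The existence criterion in Section 2 is, for finite $n$, essentially a case of the Riccati theory; we prove it because we need it on $\ell^1$. Our analysis of SDA uses the classical comparison argument for the gambler's ruin problem \cite[Chapter XIV]{Fel}, and a probabilistic reading of doubling was given in \cite{BNP}. Iterating a root of a Taylor polynomial is an old idea, whose local order at simple and multiple roots is discussed in \cite{Tra}. Linear bounds for Newton's method on positive polynomial systems appear in \cite{EKL}. The lower bounds use perturbations vanishing at earlier evaluation points, as in \cite{BWW}. To our knowledge, the uniform estimates in i) and ii), and the dependence on $K$ in iii), are new.

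After fixing notation, we treat solvability in Section 2. Section 3 contains the two convergence theorems and the lower bounds. Section 4 works out two critical examples, and Section 5 concludes.

\subsection{Preliminary concepts}

We write $\ell^1$ for $\mathbb R^n$ with the $1$-norm if $n<\infty$, and for the space of real summable sequences if $n=\infty$. Inequalities are entrywise. The vector of ones is $\one$, so $\|x\|_1=\one^Tx$ for $x\ge0$. Throughout,
\[
A=sI-B,\qquad B\ge0\text{ is bounded on }\ell^1,\qquad \rho(B)<s,
\]
and $b\in\ell^1$ is nonnegative and nonzero. Solutions are sought in $\ell^1$. The Neumann series gives $A^{-1}\ge s^{-1}I$.

Put $\lambda=1/\rho(A^{-1})$. For $0\le\mu<\lambda$, the resolvent
\[
R(\mu)=(A-\mu I)^{-1}=\sum_{j\ge0}\mu^jA^{-j-1}
\]
is nonnegative and increases with $\mu$. If \eqref{eq:small} holds, then $\lambda\ge2\beta$ and
\begin{equation}\label{eq:res}
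\|R(\mu)\|_1\le\frac1{2\beta-\mu},\qquad 0\le\mu<2\beta .
\end{equation}
In that case we also write
\[
\mu_\pm=\beta\pm\sqrt{\beta^2-\|b\|_1},\qquad \vartheta=\mu_-/\mu_+\in(0,1].
\]

\section{Theoretical analysis}

\subsection{The scalar function}

Let $m_j=\|A^{-j-1}b\|_1>0$. For $\mu\ge0$ define
\[
f(\mu)=\sum_{j\ge0}m_j\mu^j\in(0,\infty],\qquad g(\mu)=f(\mu)-\mu,\qquad J=\{\mu\ge0:\ g(\mu)\le0\}.
\]
When $f(\mu)<\infty$, the series $x(\mu)=\sum_{j\ge0}\mu^jA^{-j-1}b$ converges in $\ell^1$, and
\begin{equation}\label{eq:xmu}
(A-\mu I)x(\mu)=b,\qquad \|x(\mu)\|_1=f(\mu).
\end{equation}
For $\mu<\lambda$ we have $x(\mu)=R(\mu)b$, so $f$ extends the function used in \cite{WKM}. Derivatives of $f$ are taken term by term.

\begin{lemma}\label{lem:J}
If $J$ is nonempty, then $J=[\mu_*,\mu^*]$ with $0<\mu_*\le\mu^*<\infty$. Moreover, $g(\mu_*)=0$, $f'(\mu_*)\le1$, and $g<0$ on $(\mu_*,\mu^*)$.
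\end{lemma}

\begin{proof}
As the supremum of its partial sums, $f$ is convex and lower semicontinuous. Hence $J$ is a closed interval. Since $f(\mu)\ge m_0+m_2\mu^2$, this interval is bounded and does not contain $0$.

The series converges uniformly on $[0,\mu^*]$, so $g$ is continuous and strictly convex there. Together with $g>0$ on $[0,\mu_*)$, this gives $g(\mu_*)=0$ and $g<0$ on $(\mu_*,\mu^*)$. Finally, $(f(\mu_*)-f(\mu))/(\mu_*-\mu)<1$ for $\mu<\mu_*$. Letting $\mu\uparrow\mu_*$ yields $f'(\mu_*)\le1$ by monotone convergence.
\end{proof}

We call the problem \emph{critical} if $f'(\mu_*)=1$. Two parameters will be used later:
\begin{equation}\label{eq:kappa}
\theta=\frac{\mu_*}{\mu^*}\in(0,1],\qquad
\kappa=\begin{cases}\mu_*\|R(\mu_*)\|_1,&\mu_*<\lambda,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
A critical problem has $\theta=1$, but its $\kappa$ need not be large.

\subsection{Solvability of equation \eqref{eq:main}}

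\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Equation \eqref{eq:main} has a nonnegative solution if and only if $J\ne\emptyset$. In that case $x_*=x(\mu_*)$ is the minimal nonnegative solution, and the following hold.
\begin{itemize}
\item[{\rm i)}] Let $r=\min\{\mu^*,\lambda\}$. Any solution with $\|x\|_1<r$, whatever its signs, equals $x_*$.
\item[{\rm ii)}] If $n<\infty$ and $\mu_*<r$, then there is a second nonnegative solution, of norm exactly $r$.
\end{itemize}
Condition \eqref{eq:small} implies $[\mu_-,\mu_+]\subseteq J$ and $\kappa\le1$, and $x_*$ is then the only solution with $\|x\|_1\le\beta$.
\end{theorem}

\begin{proof}
If $J\neq\emptyset$, then $x(\mu_*)$ is a solution by \eqref{eq:xmu} and Lemma \ref{lem:J}. Conversely, let $x\ge0$ be a solution and put $\mu=\|x\|_1$. Iterating $x=A^{-1}b+\mu A^{-1}x$ shows that $x$ dominates every partial sum of $x(\mu)$. Therefore $\mu\in J$ and $x\ge x(\mu)\ge x(\mu_*)$.

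Any solution with $\mu=\|x\|_1<\lambda$ equals $R(\mu)b=x(\mu)$, so $g(\mu)=0$. Lemma \ref{lem:J} now gives i).

For ii), suppose first that $\mu^*<\lambda$. Then $g$ is continuous near $\mu^*$, so $g(\mu^*)=0$ and $x(\mu^*)$ is a solution. Otherwise $\lambda\in J$. By the Perron--Frobenius theorem there is $y\ge0$ with $Ay=\lambda y$ and $\|y\|_1=1$. Then $x(\lambda)+(\lambda-f(\lambda))y$ is a nonnegative solution of norm $\lambda$.

Under \eqref{eq:small}, inequality \eqref{eq:res} gives $f(\mu_\pm)\le\|b\|_1/(2\beta-\mu_\pm)=\mu_\pm$. Thus $[\mu_-,\mu_+]\subseteq J$, and $\kappa\le\mu_*/(2\beta-\mu_*)\le1$. Also $f'(\mu)\le\beta^2/(2\beta-\mu)^2<1$ on $[0,\beta)$. Hence $g$ has only one zero in $[0,\beta]$, which proves the last assertion.
\end{proof}

\begin{remark}\label{rem:finite}\rm
For a solvable problem with $n<\infty$ we may assume $\kappa<\infty$. Indeed, let $u=A^{-1}b$ and let $S$ be its support. From $su=Bu+b$ we see that $b$ is supported on $S$, and that $B$ preserves the vectors supported on $S$. Restricting $A$ and $b$ to $S$ therefore changes neither $f$ nor the nonzero entries of $x_*$. After this restriction $u>0$. Convergence of $\sum_j\mu_*^jA^{-j}u$ then forces convergence of $\sum_j\mu_*^jA^{-j}$, so $\mu_*<\lambda$.
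\end{remark}

\section{Numerical treatment}

\subsection{Doubling algorithm}

The algorithm of \cite[Section 3.3]{WKM} starts from
\[
c_0=\one^TA^{-1}b,\qquad u_0=A^{-1}b,\qquad v_0^T=\one^TA^{-1},\qquad F_0=A^{-1}.
\]
With the \emph{pivot} $\delta_k=1-v_k^Tu_k$, its steps can be written as
\begin{equation}\label{eq:sda}
\begin{aligned}
c_{k+1}&=c_k^2/\delta_k, & u_{k+1}&=u_k+c_kF_ku_k/\delta_k,\\
F_{k+1}&=F_k^2+F_ku_kv_k^TF_k/\delta_k,\qquad & v_{k+1}^T&=v_k^T+c_kv_k^TF_k/\delta_k .
\end{aligned}
\end{equation}
For $n=\infty$, we have $u_k\in\ell^1$ and $v_k\in\ell^\infty$, and $F_k$ is bounded on $\ell^1$.

We first express the iterates through a single scalar sequence. Define $h_j$ by
\begin{equation}\label{eq:h}
h_0=1,\qquad h_j=\sum_{i=0}^jm_ih_{j+1-i}\quad(j\ge0).
\end{equation}
Since $m_0>0$, this determines $h_1,h_2,\ldots$ in turn.

\begin{lemma}\label{lem:rep}
Suppose that $\delta_0,\ldots,\delta_{k-1}$ are nonzero, and let $N=2^k$. Then $h_N\ne0$ and
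\begin{equation}\label{eq:rep}
u_k=\sum_{i=0}^{N-1}\frac{h_{N-i}}{h_N}A^{-i-1}b,\qquad \one^Tu_k=\frac{h_{N-1}}{h_N},\qquad \delta_k=\frac{h_{2N}}{h_N^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:resid}
b-Au_k+(\one^Tu_k)u_k=c_kF_kb .
\end{equation}
\end{lemma}

\begin{proof}
On $\mathbb R\times\ell^1$ consider
\[
H=\begin{pmatrix}0&\one^T\\-b&A\end{pmatrix},\qquad
M_k=\frac1{c_k}\begin{pmatrix}1\\u_k\end{pmatrix}\begin{pmatrix}1&-v_k^T\end{pmatrix}+\begin{pmatrix}0&0\\0&F_k\end{pmatrix}.
\]
Direct multiplication gives $M_0=H^{-1}$ and, by \eqref{eq:sda}, $M_{l+1}=M_l^2$ for $l<k$. Hence $M_k=H^{-N}$.

Let $e_0=(1,0)^T$ and write $H^{-j}e_0=(\tilde h_j,y_j^T)^T$. Then $\tilde h_0=1$, $y_0=0$, and
\[
\one^Ty_{j+1}=\tilde h_j,\qquad Ay_{j+1}=y_j+\tilde h_{j+1}b .
\]
The second relation gives $y_{j+1}=\sum_{i=0}^j\tilde h_{j+1-i}A^{-i-1}b$. The first then shows that $\tilde h_j$ satisfies \eqref{eq:h}, so $\tilde h_j=h_j$.

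From the first column of $M_k$ we read off $h_N=1/c_k$ and $u_k=y_N/h_N$. The upper left entry of $M_k^2$ is $h_{2N}=\delta_k/c_k^2$. This proves \eqref{eq:rep}. Finally, the two components of $HM_ke_0=M_kHe_0$ are
\[
\one^Tu_k=v_k^Tb,\qquad Au_k-b=(v_k^Tb)u_k-c_kF_kb,
\]
and \eqref{eq:resid} follows.
\end{proof}

Assume now that $J\ne\emptyset$, and put
\[
p_i=m_i\mu_*^{i-1},\qquad w_j=h_j\mu_*^j .
\]
By Lemma \ref{lem:J} and \eqref{eq:h},
\begin{equation}\label{eq:w}
\sum_{i\ge0}p_i=1,\qquad\sum_{i\ge0}ip_i\le1,\qquad w_0=1,\qquad w_j=\sum_{i=0}^jp_iw_{j+1-i}.
\end{equation}
For $j\ge1$, the last relation is the ruin equation of a random walk that moves from $j$ to $j+1-i$ with probability $p_i$ and is stopped on leaving the positive integers. The walk has nonnegative drift and rises by at most one unit per step. The next two lemmas exploit these facts.

\begin{lemma}\label{lem:comp}
The sequence $\{w_j\}$ is positive and nondecreasing. If a real sequence $\{\psi_j\}$ satisfies
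\begin{equation}\label{eq:sub}
\psi_j\le\sum_{i=0}^jp_i\psi_{j+1-i}\qquad\text{for all }j\ge0,
\end{equation}
then $\{\psi_j/w_j\}$ is nondecreasing.
\end{lemma}

\begin{proof}
If $0<w_0\le\cdots\le w_j$, then
\[
p_0w_{j+1}=w_j-\sum_{i=1}^jp_iw_{j+1-i}\ge\Big(1-\sum_{i=1}^jp_i\Big)w_j\ge p_0w_j .
\]
This proves the first claim by induction. Put $r_j=\psi_j/w_j$. By \eqref{eq:w} and \eqref{eq:sub},
\[
\sum_{i=0}^jp_iw_{j+1-i}(r_{j+1-i}-r_j)\ge0 .
\]
If $r_0\le\cdots\le r_j$, all terms with $i\ge1$ are nonpositive. The term with $i=0$ is then nonnegative, so $r_{j+1}\ge r_j$.
\end{proof}

\begin{lemma}\label{lem:test}
Inequality \eqref{eq:sub} holds for $\psi_j=j$ and, if $\theta<1$, for $\psi_j=1-\theta^j$. Under \eqref{eq:small} it holds for $\psi_j=1+\vartheta+\cdots+\vartheta^j$, with equality for all $j$ if $\one^TA=2\beta\one^T$. In all cases $p_0\ge e^{-1}$.
\end{lemma}

\begin{proof}
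The first two sequences are defined for every integer $j$ and are nonpositive for $j\le0$. It therefore suffices to prove \eqref{eq:sub} with the sum extended to all $i\ge0$. We have
\[
\sum_{i\ge0}p_i(j+1-i)\ge j,\qquad
\sum_{i\ge0}p_i(1-\theta^{j+1-i})=1-\theta^j\frac{f(\mu^*)}{\mu^*}\ge1-\theta^j .
\]

Suppose that \eqref{eq:small} holds. Using $\mu_*\le\mu_-$, $\|b\|_1=\mu_-\mu_+$ and $2\beta=\mu_-+\mu_+$, we get for $i\ge1$
\[
p_i\le\frac{\|b\|_1\,\mu_-^{i-1}}{(2\beta)^{i+1}}=\frac{\vartheta^i}{(1+\vartheta)^{i+1}}=:\bar p_i .
\]
Define $\bar p_0$ by the same formula, so that $\sum_i\bar p_i=1$. For $\psi_j=1+\cdots+\vartheta^j$, the right side of \eqref{eq:sub} equals
\[
\psi_{j+1}-\sum_{i=1}^jp_i(\psi_{j+1}-\psi_{j+1-i})-\psi_{j+1}\sum_{i>j}p_i .
\]
This expression is nonincreasing in each $p_i$ with $i\ge1$, so it is at least $\sum_{i=0}^j\bar p_i\psi_{j+1-i}$. The latter sum equals $\psi_j$, as one sees by multiplying the generating functions
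\[
\sum_{i\ge0}\bar p_iz^i=\frac1{1+\vartheta-\vartheta z},\qquad
\sum_{j\ge0}\psi_{j+1}z^j=\frac{1+\vartheta-\vartheta z}{(1-z)(1-\vartheta z)} .
\]
If $\one^TA=2\beta\one^T$, then $m_i=\|b\|_1(2\beta)^{-i-1}$ and $J=[\mu_-,\mu_+]$. Thus $p_i=\bar p_i$ for all $i$, and equality holds.

For the last claim, note that $e^{-tA}\ge0$ and $i!\,A^{-i-1}=\int_0^\infty t^ie^{-tA}\,dt$. Hence
\[
p_i=\int_0^\infty\frac{(\mu_*t)^i}{i!}e^{-\mu_*t}\,d\nu(t),\qquad d\nu(t)=\mu_*^{-1}e^{\mu_*t}\|e^{-tA}b\|_1\,dt .
\]
By \eqref{eq:w}, $\nu$ is a probability measure with $\int\mu_*t\,d\nu\le1$. Jensen's inequality gives $p_0\ge e^{-1}$.
\end{proof}

For $0<t\le1$ and $N\ge1$, put
\[
\phi_N(t)=\frac1{1+t^{-1}+\cdots+t^{-(N-1)}} .
\]
The arithmetic--geometric mean inequality gives $\phi_N(t)\le t^{(N-1)/2}/N$.

\begin{theorem}\label{thm:sda}
Let $A$ be an invertible $M$-matrix, finite or bounded on $\ell^1$, and let $b\ge0$ be nonzero. Equation \eqref{eq:main} has a nonnegative solution if and only if \eqref{eq:sda} is well defined with $\delta_k>0$ for all $k$. In that case, for every $k\ge0$ and $N=2^k$, we have $0\le u_k\le u_{k+1}\le x_*$, $\delta_k\ge e^{-1}2^{-k}$, and
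\begin{equation}\label{eq:univ}
\frac{\|x_*-u_k\|_1}{\|x_*\|_1}\le\phi_N(\theta)\le2^{-k}\theta^{(N-1)/2}\le2^{-k}.
\end{equation}
If \eqref{eq:small} holds, then also
\begin{equation}\label{eq:sharp}
\frac{\|x_*-u_k\|_1}{\|x_*\|_1}\le\phi_{N+1}(\vartheta)\le\frac{\vartheta^{N/2}}{2^k+1}.
\end{equation}
The first inequality in \eqref{eq:sharp} is an equality when all column sums of $A$ equal $2\beta$.
\end{theorem}

\begin{proof}
Suppose that all pivots are positive. By \eqref{eq:sda}, all iterates are nonnegative, $\delta_k\le1$, and the sequences $\{u_k\}$ and $\{v_k\}$ are nondecreasing. In particular $v_k\ge s^{-1}\one$ and $u_k\ge s^{-1}b$. It follows that $\|u_k\|_1\le s\,v_k^Tu_k<s$, so $u_k$ converges in $\ell^1$ to some $u\ge0$. Moreover,
\[
0\le c_kF_kb\le s\,c_kF_ku_k\le s(u_{k+1}-u_k)\longrightarrow0 .
\]
By \eqref{eq:resid}, $u$ solves \eqref{eq:main}.

Conversely, suppose that a nonnegative solution exists, so that $J\neq\emptyset$. Lemmas \ref{lem:rep} and \ref{lem:comp} show, by induction on $k$, that $\delta_k=w_{2N}/w_N^2\ge1/w_N>0$. Taking $\psi_j=j$ in Lemma \ref{lem:comp} gives $w_N\le Nw_1=N/p_0\le eN$. This proves the bound on $\delta_k$.

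The first formula in \eqref{eq:rep} becomes
\[
u_k=\sum_{i=0}^{N-1}\frac{w_{N-i}}{w_N}\,\mu_*^iA^{-i-1}b\le x(\mu_*)=x_* .
\]
Since $x_*-u_k\ge0$, the second formula gives the exact error
\begin{equation}\label{eq:exact}
\frac{\|x_*-u_k\|_1}{\|x_*\|_1}=1-\frac{w_{N-1}}{w_N}.
\end{equation}
By Lemma \ref{lem:comp}, this is at most $1-\psi_{N-1}/\psi_N$ for each sequence in Lemma \ref{lem:test}. The choice $\psi_j=j$ if $\theta=1$, or $\psi_j=1-\theta^j$ if $\theta<1$, gives \eqref{eq:univ}. The choice $\psi_j=1+\cdots+\vartheta^j$ gives \eqref{eq:sharp}.

If $\one^TA=2\beta\one^T$, this last sequence satisfies the same recurrence as $\{w_j\}$ and has the same initial value. The two sequences then coincide, and \eqref{eq:exact} equals $\phi_{N+1}(\vartheta)$.
\end{proof}

\begin{remark}\label{rem:sharp}\rm
In the equality case we have $\theta=\vartheta$, and every value in $(0,1]$ occurs already for $n=1$. Thus $\phi_N$ in \eqref{eq:univ} cannot be replaced by $\phi_{N+2}$, and $2^{-k}$ cannot be replaced by $C2^{-k}$ with $C<1$. Letting $\vartheta\uparrow1$ shows that the supremum of the relative error over the problems of \cite{WKM} is exactly $1/(2^k+1)$. A better uniform rate therefore requires a different algorithm.
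\end{remark}

\subsection{A cubic Taylor iteration}

Assume that $J\ne\emptyset$. For $0\le\mu<\mu_*$, let $a_j(\mu)=f^{(j)}(\mu)/j!$. These numbers are positive and finite, and
\begin{equation}\label{eq:coef}
a_j(\mu)=\|R(\mu)^{j+1}b\|_1\qquad\text{if }\mu<\lambda .
\end{equation}
Starting from $\mu_0=0$, set
\begin{equation}\label{eq:cubic}
\mu_{k+1}=\mu_k+d_k,\qquad x_k=x(\mu_k),
\end{equation}
where $d_k$ is the smallest positive root of
\[
P_k(d)=a_0(\mu_k)-\mu_k+\big(a_1(\mu_k)-1\big)d+a_2(\mu_k)d^2+a_3(\mu_k)d^3 .
\]
When $\mu_k<\lambda$, one step consists of four linear solves with the same matrix $A-\mu_kI$ and the solution of one cubic equation.

Newton's iteration slows down near criticality because $g'(\mu_*)$ is small. We therefore bound the error by the second derivative instead of the first.

\begin{lemma}\label{lem:curv}
For $0\le\mu<\mu_*$ we have $g(\mu)\ge a_2(\mu)(\mu_*-\mu)^2$.
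\end{lemma}

\begin{proof}
Put $d=\mu_*-\mu$ and $a_j=a_j(\mu)$. Since $f$ has nonnegative coefficients, its expansion about $\mu$ and the differentiated expansion are valid at $\mu_*$. Lemma \ref{lem:J} gives
\[
0=g(\mu)+(a_1-1)d+\sum_{j\ge2}a_jd^j,\qquad
0\ge d\,g'(\mu_*)=(a_1-1)d+\sum_{j\ge2}ja_jd^j .
\]
Subtracting, we obtain $g(\mu)\ge\sum_{j\ge2}(j-1)a_jd^j\ge a_2d^2$.
\end{proof}

\begin{theorem}\label{thm:cubic}
Suppose that \eqref{eq:main} has a nonnegative solution. Then \eqref{eq:cubic} is well defined, $\mu_k<\mu_{k+1}<\mu_*$, and
\begin{equation}\label{eq:post}
\mu_*-\mu_{k+1}\le d_k/\sqrt6 .
\end{equation}
If $\mu_k<\lambda$, then also
\begin{equation}\label{eq:post2}
\mu_*-\mu_{k+1}\le\|R(\mu_k)\|_1\,d_k^2 .
\end{equation}
Consequently, the relative errors $\eps_k=1-\mu_k/\mu_*$ satisfy, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\frac{\|x_*-x_k\|_1}{\|x_*\|_1}\le\eps_k,\qquad
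\eps_{k+1}\le\min\Big\{\frac{\eps_k}{1+\sqrt6},\ \kappa\,\eps_k^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Assume $\mu_k<\mu_*$ and write $a_j=a_j(\mu_k)$. We have $P_k(0)=g(\mu_k)>0$. The omitted Taylor terms are positive, so $P_k(\mu_*-\mu_k)<g(\mu_*)=0$. Hence $d=d_k$ exists and $0<d<\mu_*-\mu_k$.

Since $P_k(d)=0$,
\[
g(\mu_{k+1})=\sum_{j\ge4}a_jd^j,\qquad a_2(\mu_{k+1})=\sum_{j\ge2}\binom j2a_jd^{j-2}.
\]
As $\binom j2\ge6$ for $j\ge4$, we get $g(\mu_{k+1})\le d^2a_2(\mu_{k+1})/6$. Lemma \ref{lem:curv}, applied at $\mu_{k+1}$, now gives \eqref{eq:post}.

If $\mu_k<\lambda$, then \eqref{eq:coef} implies $a_{j+2}\le\|R(\mu_k)\|_1^2a_j$. Therefore
\[
g(\mu_{k+1})\le\|R(\mu_k)\|_1^2\,d^4\sum_{j\ge2}a_jd^{j-2}\le\|R(\mu_k)\|_1^2\,d^4\,a_2(\mu_{k+1}),
\]
and the same lemma gives \eqref{eq:post2}.

The second inequality in \eqref{eq:rate} follows from $d_k=\mu_*(\eps_k-\eps_{k+1})$ and, when $\kappa<\infty$, from $\|R(\mu_k)\|_1\le\|R(\mu_*)\|_1$. For the first, note that $x_k\le x_*$, so $\|x_*-x_k\|_1=\mu_*-f(\mu_k)\le\mu_*-\mu_k$.
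\end{proof}

By Remark \ref{rem:finite}, the convergence is quadratic for every solvable finite problem. It is not necessary to know whether the problem is critical. The right sides of \eqref{eq:post} and \eqref{eq:post2} involve only the current step, so they can serve as stopping criteria.

\begin{corollary}\label{cor:cost}
Let $0<\eps\le1/10$, and suppose that \eqref{eq:main} has a nonnegative solution.
\begin{itemize}
\item[{\rm i)}] If $\max\{1,\kappa\}\le K<\infty$, then $\eps_k\le\eps$ as soon as
\[
k\ge\min\big\{\log_3(1/\eps),\ \lceil\log_3(10K)\rceil+\lceil\log_2\log_{10}(1/\eps)\rceil\big\}.
\]
\item[{\rm ii)}] If \eqref{eq:small} holds, then $\|x_*-x_k\|_1\le3^{-2^{k-1}}\|x_*\|_1$ for all $k\ge1$.
\item[{\rm iii)}] If \eqref{eq:small} holds and $A$ is a finite Toeplitz matrix, then relative error $\eps$ is reached after $O(\log\log(1/\eps))$ steps. Each step needs $O(n\log^2n)$ arithmetic operations and the solution of one cubic equation. The implied constants are absolute.
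\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:rate}, $\eps_k\le3^{-k}$ and $K\eps_{k+1}\le(K\eps_k)^2$. After $\lceil\log_3(10K)\rceil$ steps we have $K\eps_k\le1/10$, and i) follows. Under \eqref{eq:small} we have $\kappa\le1$ and $\eps_1\le1/3$, which gives ii). For iii), the matrices $A-\mu_kI$ are nonsingular and Toeplitz, and a nonsingular Toeplitz system can be solved in $O(n\log^2n)$ arithmetic operations \cite{BGY}.
\end{proof}

\subsection{The number of evaluations}

In this subsection $n$ is finite, and $f$ denotes the rational function $\one^T(A-zI)^{-1}b$. An \emph{evaluation} at a real point $z$ returns $f^{(j)}(z)$, where $j$ is the number of earlier evaluations at that point. If $z$ is an eigenvalue of $A$, it reports this fact instead. A \emph{method} chooses its points deterministically from the previous answers and finally outputs an approximation of $\mu_*$. It may know $n$, but has no other access to the data.

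The iterations for $\mu_*$ in \cite[Sections 3.1 and 3.2]{WKM} are of this kind, and so is \eqref{eq:cubic}, with four evaluations per step. SDA is not, since it multiplies matrices.

In the next two proofs we construct functions $f_0,f_1,\ldots$ and write $g_k(z)=f_k(z)-z$. The $k$th evaluation, at a point $z_k$, is answered according to $f_k$. Each later correction is regular at $z_k$ and vanishes there with the required multiplicity, unless $z_k$ is an eigenvalue, in which case it remains one. All earlier answers therefore stay valid.

\begin{lemma}\label{lem:low1}
For every method using at most $m$ evaluations, there is a solvable problem with diagonal $A$ of order $m+2$ and $\kappa\le10^{3(m+1)}$ on which the relative error exceeds $10^{-3(m+1)}/3$.
\end{lemma}

\begin{proof}
We may assume that exactly $m$ evaluations are made. Let $\sigma_k=10^{-3k}$. We construct $\xi_k$, $\pi_k=\xi_k+4\sigma_k$ and $f_k$ so that
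\begin{equation}\label{eq:inv}
f_k(z)=\sum_{i=0}^k\frac{b_{i,k}}{\pi_i-z},\qquad b_{i,k}>0,\qquad g_k(\xi_k)=0,\qquad g_k(\xi_k+\sigma_k)\le0 .
\end{equation}
The $\pi_i$ will be decreasing. Thus $f_k$ belongs to $A=\operatorname{diag}(\pi_0,\ldots,\pi_k)$ and $b=(b_{i,k})_i$, and strict convexity gives $\mu_*=\xi_k$. We start with $\xi_0=1$ and $f_0(z)=4/(5-z)$.

For $1\le k\le m$, choose $\xi_k\in\{\xi_{k-1}+\sigma_k,\ \xi_{k-1}+2\sigma_k\}$ with $|\xi_k-z_k|\ge\sigma_k/2$. For $k=m+1$, either choice is allowed. Set $f_k=f_{k-1}+\Delta_k$, where
\[
\Delta_k(z)=\frac{\omega_k\Pi_k(z)}{\pi_k-z},\qquad
\Pi_k(z)=\prod_{j=1}^{k-1}\frac{(z-z_j)(\pi_j-\pi_k)}{(\pi_k-z_j)(\pi_j-z)},
\]
and $\omega_k$ is determined by $\Delta_k(\xi_k)=\tau_k:=-g_{k-1}(\xi_k)$. Then $g_k(\xi_k)=0$. We verify the rest of \eqref{eq:inv} by induction.

\emph{Size of $\Pi_k$.} For $j<k$ we have $\xi_j<\pi_k\le\pi_{j+1}\le\xi_j+6\sigma_{j+1}$. Hence, for $1\le j<k$,
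\begin{equation}\label{eq:sep}
3\sigma_j\le\pi_j-\pi_k\le4\sigma_j,\qquad|\pi_k-z_j|\ge\sigma_j/3 .
\end{equation}
Let $z\in[\xi_{k-1},\pi_k]$, so that $\pi_k-z\le6\sigma_k$. The ratios $(z-z_j)/(\pi_k-z_j)$ and $(\pi_j-\pi_k)/(\pi_j-z)$ differ from $1$ by at most $18\sigma_k/\sigma_j$ and $2\sigma_k/\sigma_j$, respectively. These bounds sum over $j$ to at most $20/999$. Therefore
\begin{equation}\label{eq:Pi}
0.97\le\Pi_k(z)\le1.03\qquad\text{on }[\xi_{k-1},\pi_k].
\end{equation}

\emph{The sign condition.} Write $-g_{k-1}(z)=(z-\xi_{k-1})\chi(z)$, where
\[
\chi(z)=1-\sum_{i=0}^{k-1}\frac{b_{i,k-1}}{(\pi_i-\xi_{k-1})(\pi_i-z)} .
\]
The function $\chi$ is concave and strictly decreasing for $z<\pi_{k-1}$, and it is nonnegative at $\xi_{k-1}+\sigma_{k-1}$. It follows that $\tau_k>0$ and $\chi(\xi_k+\sigma_k)\ge0.99\chi(\xi_k)$. Since $\xi_k-\xi_{k-1}\le2\sigma_k$, we obtain
\[
-g_{k-1}(\xi_k+\sigma_k)\ge\tfrac32\cdot0.99\,\tau_k>1.48\,\tau_k .
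\]
On the other hand, \eqref{eq:Pi} gives
\[
\Delta_k(\xi_k+\sigma_k)\le\frac43\cdot\frac{1.03}{0.97}\,\tau_k<1.42\,\tau_k,\qquad
\Delta_k(\xi_{k-1})\le\frac45\cdot\frac{1.03}{0.97}\,\tau_k<\tau_k .
\]
Thus $g_k(\xi_k+\sigma_k)<0$ and $g_k(\xi_{k-1})<\tau_k$.

\emph{Positivity of the coefficients.} For $k\ge2$, convexity of $g_{k-1}$ at the points $\xi_{k-2}<\xi_{k-1}<\xi_k$ gives
\[
\tau_k\le\frac{\xi_k-\xi_{k-1}}{\xi_{k-1}-\xi_{k-2}}\,g_{k-1}(\xi_{k-2})\le2\cdot10^{-3}\tau_{k-1}.
\]
As $\omega_k=4\sigma_k\tau_k/\Pi_k(\xi_k)$, we conclude that $0<\omega_k\le3\cdot10^{-6}\omega_{k-1}$.

The function $\Delta_k$ vanishes at infinity and has at most simple poles, located at $\pi_1,\ldots,\pi_k$. Its coefficient of $1/(\pi_k-z)$ is $\omega_k$. For $1\le i<k$, its coefficient of $1/(\pi_i-z)$ has modulus
\[
\omega_k\,\frac{|\pi_i-z_i|}{|\pi_k-z_i|}\prod_{\substack{1\le j<k\\ j\ne i}}\frac{|\pi_i-z_j|}{|\pi_k-z_j|}\cdot\frac{\pi_j-\pi_k}{|\pi_j-\pi_i|}.
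\]
By \eqref{eq:sep}, $|\pi_i-z_j|/|\pi_k-z_j|\le1+12\sigma_i/\sigma_j$. Hence the quotient before the product is at most $13$. Each factor with $j>i$ is at most
\[
\Big(1+\frac{12\sigma_i}{\sigma_j}\Big)\frac{4\sigma_j}{3\sigma_i}\le17,
\]
and the factors with $j<i$ have product at most
\[
\prod_{j<i}\Big(1+\frac{12\sigma_i}{\sigma_j}\Big)\Big(1+\frac{4\sigma_i}{3\sigma_j}\Big)\le1.02 .
\]
The modulus is therefore at most $17^{k-i}\omega_k\le(51\cdot10^{-6})^{k-i}\omega_i$. Summing these changes over the stages after $i$ shows that $b_{i,k}\ge\omega_i/2$ for $i\ge1$. Also $b_{0,k}=4$. This proves \eqref{eq:inv}.

The two choices at stage $m+1$ give the same $m$ answers. Their values of $\mu_*$ lie in $[1,1.01]$ and differ by $\sigma_{m+1}$, so on one of them the relative error exceeds $\sigma_{m+1}/3$. Both have $\kappa=\xi_{m+1}/(4\sigma_{m+1})\le1/\sigma_{m+1}$.
\end{proof}

The second bound adapts the argument of \cite{BWW} so that it stays within the Toeplitz problems of \cite{WKM}.

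\begin{lemma}\label{lem:low2}
Let $n=m+1$ and $A=3I-Z$, where $Z$ is the upper shift matrix. For every method using at most $m$ evaluations, there is $b>0$ with $\|b\|_1<1$ on which the relative error exceeds $10^{-2^{m+2}}$. These data satisfy \eqref{eq:small} with $\beta=1$.
\end{lemma}

\begin{proof}
With $t=1/(3-z)$ we have $f(z)=\sum_{j=1}^n(b_j+\cdots+b_n)t^j$. Let $f_0$ correspond to $b_i=4^{-i}$, and let $\xi_0\le1/3$ be its value of $\mu_*$. Now put $\sigma_k=120\cdot10^{-2^{k+1}}$.

Again assume that exactly $m$ evaluations are made. For $1\le k\le m$, choose $\xi_k\in\{\xi_{k-1},\ \xi_{k-1}+2\sigma_k\}$ with $|\xi_k-z_k|\ge\sigma_k$. For $k=m+1$, allow either choice. All $\xi_k$ lie in $(0,1)$, and $|\xi_k-z_j|\ge\sigma_j/2$ for $j<k$. Set $f_k=f_{k-1}+\eta_kG_k$, where
\[
G_k(z)=t\prod_{j=1}^{k-1}\frac{(3-z_j)t-1}{1+|3-z_j|}=t\prod_{j=1}^{k-1}\frac{(z-z_j)t}{1+|3-z_j|},\qquad
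\eta_k=-\frac{g_{k-1}(\xi_k)}{G_k(\xi_k)} .
\]

We claim that $|\eta_k|\le4^{-k}/2$. The polynomial $G_k$ in $t$ has degree at most $k$ and no constant term, and the moduli of its coefficients sum to at most $1$. Thus stage $k$ changes only $b_1,\ldots,b_k$, each by at most $|\eta_k|$. As long as the claim holds, we have
\[
\tfrac13\,4^{-i}\le b_i\le\tfrac53\,4^{-i},
\]
so \eqref{eq:small} holds with $\beta=1$. Then $|g_k'|\le1$ on $[0,1]$, and $\mu_*=\xi_k$ by Theorem \ref{thm:exist}.

Assume the claim for the stages before $k$. Then $|g_{k-1}(\xi_k)|\le2\sigma_k$. At $z=\xi_k$ we have $t\ge1/3$ and $1+|3-z_j|\le4+|\xi_k-z_j|$. Hence the $j$th factor of $G_k(\xi_k)$ has modulus at least $\sigma_j/30$, and
\[
|\eta_k|\le6\sigma_k\prod_{j=1}^{k-1}\frac{30}{\sigma_j}=0.288\cdot4^{-k}.
\]
This proves the claim. The two final problems give the same answers, and their values of $\mu_*$ lie in $(0,1)$ and differ by $2\sigma_{m+1}$. On one of them the relative error exceeds $\sigma_{m+1}>10^{-2^{m+2}}$.
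\end{proof}

\begin{theorem}\label{thm:opt}
Let $Q(K,\eps)$ be the least number of evaluations with which a method can approximate $\mu_*$ to relative error $\eps$ on all solvable finite problems with $\kappa\le K$. There are absolute constants $C_1,C_2>0$ such that, for $1\le K<\infty$ and $0<\eps\le10^{-8}$,
\[
C_1\le\frac{Q(K,\eps)}{\log\min\{K,1/\eps\}+\log\log(1/\eps)}\le C_2 .
\]
The upper bound is attained by iteration \eqref{eq:cubic}.
\end{theorem}

\begin{proof}
The upper bound follows from Corollary \ref{cor:cost} i). Lemma \ref{lem:low1} gives
\[
Q(K,\eps)>\tfrac13\log_{10}\min\{K,1/(3\eps)\}-1 .
\]
The problems in Lemma \ref{lem:low2} have $\kappa\le1$, so
\[
Q(K,\eps)>\log_2\log_{10}(1/\eps)-2\ge1 .
\]
Together these inequalities give the lower bound.
\end{proof}

In particular, no method of this kind achieves a uniform $O(\log\log(1/\eps))$ bound over all solvable problems. Some control of $\kappa$, such as that provided by \eqref{eq:small}, is needed.

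\section{Examples}

The values in this section come from closed formulas. We report no floating-point experiments.

\begin{example}\rm
Take the critical problem of \cite[Example 4.4]{WKM}, with $n=5$, $A=\frac{13}4I-\frac14\one\one^T$ and $b=(1,0,0,0,0)^T$. All column sums of $A$ equal $2$, so $f(\mu)=1/(2-\mu)$ and $\mu_*=\theta=\kappa=1$.
\end{example}

By Theorem \ref{thm:sda}, the relative error of SDA is exactly $1/(2^k+1)$. For iteration \eqref{eq:cubic}, we have $a_j(\mu_k)=(1+\eps_k)^{-j-1}$ and $g(\mu_k)=\eps_k^2/(1+\eps_k)$. The identity $g(\mu_{k+1})=\sum_{j\ge4}a_j(\mu_k)d_k^j$ then becomes
\[
\eps_{k+1}=\Big(\frac{\eps_k-\eps_{k+1}}{1+\eps_k}\Big)^2,\qquad\eps_0=1 .
\]
Table \ref{tab} lists the resulting values.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccccc}
\toprule
$k$&1&2&3&4&5\\
\midrule
SDA&$1/3$&$1/5$&$1/9$&$1/17$&$1/33$\\
$\eps_k$&$1.7\cdot10^{-1}$&$1.7\cdot10^{-2}$&$2.8\cdot10^{-4}$&$7.9\cdot10^{-8}$&$6.2\cdot10^{-15}$\\
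\bottomrule
\end{tabular}
\caption{Relative error of SDA, and $\eps_k$ for iteration \eqref{eq:cubic}, in exact arithmetic.}\label{tab}
\end{table}

\begin{example}\rm
Let $n=\infty$ and $A=\frac{29}4I-T$, where $(Tx)_j=4x_{j+1}+x_{j-1}$ with $x_0=0$. Let $b=(\tau,0,0,\ldots)^T$ with $\tau>0$.
\end{example}

We have $\|T\|_1=5$. The operator $5I-T$ is not invertible on $\ell^1$, since it maps the indicator vectors of $\{1,\ldots,l\}$ to a bounded set. Hence $\lambda=9/4$ and $\|A^{-1}\|_1=4/9$, and \eqref{eq:small} requires $\tau\le81/64$.

For $0\le\mu\le9/4$, let $y\ge4$ solve $y+4/y=29/4-\mu$. Substitution for $\mu<9/4$, and monotone convergence at the endpoint, give $x(\mu)=\tau(y^{-j})_{j\ge1}$ and $f(\mu)=\tau/(y-1)$. In particular $f(9/4)=\tau/3$ and $f'(9/4)=4\tau/27$. For $\tau=27/4$, the graph of $f$ is tangent to the diagonal at $9/4$. Since $f$ is convex and proportional to $\tau$, a nonnegative solution exists exactly when $\tau\le27/4$.

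At $\tau=27/4$ the problem is critical and $A-\mu_*I$ is not even invertible. Nevertheless, the relative errors of SDA and of \eqref{eq:cubic} are at most $2^{-k}$ and $(1+\sqrt6)^{-k}$, respectively.

\section{Conclusions}

For an invertible $M$-matrix, finite or bounded on $\ell^1$, and a nonzero $b\ge0$, the existence of a nonnegative solution of \eqref{eq:main} is all that SDA needs: its pivots are positive and its relative error is at most $2^{-k}$. This rate cannot be improved uniformly, even on the Toeplitz problems of \cite{WKM}. On those problems, including the critical ones, the cubic Taylor iteration reduces the worst-case number of steps from order $\log(1/\eps)$ to order $\log\log(1/\eps)$. On finite problems with a given bound on $\kappa$, its evaluation count is optimal up to a constant factor among deterministic methods based on $f$ and its derivatives. We have not analyzed rounding errors, and the lower bounds do not apply to methods with direct access to the entries of $A$ and $b$.

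\end{document}
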